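# Sharp bounds on the randomness needed for splitting decoys in semi-supervised multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** RESET controls the false discovery rate (FDR) with an arbitrary learner by training on a random fraction $s$ of the decoys, chosen with one coin toss per decoy. We determine how much of this randomness is needed under RESET's assumption of independent null labels. For any splitting rule, we compute the worst-case ratio of the FDR to its nominal level. The worst case is over learners, null configurations, levels, and the bound $c_0$ on the probability of a null target win.

If a rule has a fixed number $K$ of equally likely seeds and trains on a fraction $s+o(1)$ of a typical decoy set, then in all sufficiently large problems this ratio is at least $1+(1-s)/K$. A polynomial-time rule attains the bound when $s=1-1/q$ and $K=1+q+\dots+q^{\ell-1}$ for a prime power $q$. In particular, the optimal ratio for a deterministic approximate halving is exactly $3/2$, whereas seeding an ideal random number generator with the data can drive the FDR to one. Our upper bounds hold in finite samples for every $c_0$. The matching lower bound is approached as $c_0\to0$.

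**Keywords:** multiple hypothesis testing, FDR control, competition, derandomization, maximal leakage, linear codes

## 1 Introduction

A multiple testing procedure selects a list of discoveries from $m$ null hypotheses. Its false discovery proportion (FDP) is the share of that list made up of true nulls. FDR control requires $\mathbb E[\mathrm{FDP}]\le\alpha$, and false discovery exceedance (FDX) control requires $\mathbb P(\mathrm{FDP}>\alpha)\le\gamma$.

Side information can improve the ranking of the hypotheses, but learning the ranking from the data puts these guarantees at risk. Freestone, Noble and Keich (2024) address this with RESET. It tosses a coin for each decoy, shows the selected decoys to a learner, and keeps the others to estimate the number of false discoveries. Its guarantees hold for every learner.

The coins make the output vary between runs. In their supplementary analysis of variability, the authors suggest seeding the random number generator with a function of the input. The split then becomes deterministic, and their proof no longer applies. This raises the question of whether any deterministic split, or any split with a short seed, keeps the guarantee.

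In this paper we answer that question through the *inflation* of a splitting rule, which is its worst-case value of $\mathrm{FDR}/\alpha$ over all the settings covered by RESET's FDR theorem.

1. The inflation of every rule is given by an explicit formula (Theorem 1).
2. Fix the number of seeds $K$. A rule that typically trains on a fraction $s+o(1)$ of the decoys has inflation at least $1+(1-s)/K$ once decoys and targets are both sufficiently numerous (Theorem 2).
3. A rule based on linear algebra over $\mathbb F_q$ attains this bound for $s=1-1/q$ and $K=(q^\ell-1)/(q-1)$ (Theorem 3). With a modified cutoff it also controls the FDX (Theorem 4).

At the default $s=1/2$, the optimal inflations with $1$, $3$ and $7$ seeds are therefore $3/2$, $7/6$ and $15/14$. RESET can be made deterministic, with a single call to the learner, by using our split at level $2\alpha/3$. For no deterministic approximate halving does a larger constant work in all settings.

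## 2 Background

Section 2.1 recalls the setting of RESET, and Section 2.2 describes the work closest to ours.

### 2.1 Competition-based testing with side information

Hypothesis $i\in[m]=\{1,\dots,m\}$ has a score $W_i$, side information $\mathbf x_i$ and a label $L_i$. It is a *target* if $L_i=1$ and a *decoy* if $L_i=-1$. Let $N$ be the set of true nulls and $D$ the set of decoys. We work throughout under Assumption 1 of Freestone et al.

**Assumption 1.** Given the scores, the side information and the false null labels, the labels $(L_i)_{i\in N}$ are independent, with $\mathbb P(L_i=1)=c_i\le c_0$ for a known $c_0\in(0,1)$.

We treat the conditioning variables as fixed. A *configuration* is a choice of $N$, of the false null labels and of the $c_i$. Ordinary target-decoy competition has $c_0=1/2$. Smaller values arise with several decoys per target (Emery et al., 2020) or with asymmetric p-value regions (Chao and Fithian, 2021).

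RESET makes each decoy a training decoy independently with probability $s\in(0,1)$. After the learner has ranked the remaining hypotheses, it applies Selective SeqStep+ (Barber and Candès, 2015) with the decoy multiplier

$$
\mu:=\frac{\rho}{1-s},\qquad\text{where }\rho:=\frac{c_0}{1-c_0}.
$$

Theorem 1 of Freestone et al. states that $\mathrm{FDR}\le\alpha$ for every $\alpha$, $c_0$, configuration and learner.

### 2.2 Related work

Ren and Barber (2024) reduce the variability of a randomized procedure by averaging e-values over many runs. Freestone et al. report that this costs RESET substantial power. Ramdas (2026) also aggregates runs, and notes that a guarantee averaged over seeds need not hold at a fixed seed. We consider a single run and optimize over the split itself. The closest sharpness result is that of Rajchert and Keich (2023), which concerns the "+1" in Selective SeqStep+ without a learner.

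The need for randomness has been studied in adaptive data analysis (Cohen et al., 2026) and differential privacy (Canonne et al., 2025; Ghentiyala, 2025). Those results concern answers to statistical queries. We know of no earlier bound on the randomness required by a decoy split.

We borrow several ideas. The case $j=1$ of Lemma 1 adapts the leave-one-out argument of Barber, Candès and Samworth (2020). The quantity it produces is an exponentiated maximal leakage (Issa et al., 2020), which Esposito et al. (2021) used to bound generalization error. Our split combines the selection principle of min-wise hashing (Broder et al., 2000) with nested linear constraints, as in Valiant and Vazirani (1986). For $K=1$, our extremal problem resembles those on local edge colourings, where finite geometries also give extremal examples (Gyárfás and Sárközy, 2008). The proofs below do not rely on these results.

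## 3 Methods

### 3.1 RESET with a general splitting rule

A *splitting rule* assigns to each $D\subseteq[m]$ a distribution $Q(\cdot\mid D)$ on the subsets of $D$. Given $Q$ and $s$, the procedure is as follows.

1. Draw the training set $T$ from $Q(\cdot\mid D)$.
2. A *learner*, which is any function of $T$, orders $[m]\setminus T$. It may use the fixed scores and side information. We condition on any independent randomness that it uses.
3. Let $A_t$ and $R_t=t-A_t$ count the decoys and targets in the first $t$ positions. Report the targets in the first $\tau$ positions, where

$$
\tau=\max\{t\ge1:\ \mu(A_t+1)\le\alpha(R_t\vee1)\},\qquad\max\emptyset=0. \tag{1}
$$

We write $V_t$ for the number of true null targets in the first $t$ positions, so that $\mathrm{FDP}=V_\tau/(R_\tau\vee1)$. The *inflation* of $Q$ is

$$
\Lambda_s(Q):=\sup\ \mathrm{FDR}/\alpha,
$$

where the supremum is over $\alpha,c_0\in(0,1)$, configurations and learners. Thus RESET's FDR theorem extends to $Q$ exactly when $\Lambda_s(Q)\le1$.

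A rule *has $K$ seeds* if $T=\sigma(D,\omega)$ for a fixed function $\sigma$ and a uniform $\omega\in[K]$. The seed is independent of the labels and is not given to the learner. Any implementation whose seed is constant, or is computed from the data, has $K=1$.

### 3.2 Leakage determines the worst-case FDR

We abbreviate $S\setminus\{i\}$ and $S\cup\{i\}$ by $S-i$ and $S+i$. For $1\le j\le m$, define

$$
\kappa_j(Q):=\max_{S\subseteq[m],\,|S|\ge j}\ \sum_{T\subseteq S}\ \max_{I\subseteq S,\,|I|=j}Q(T\mid S\setminus I).
$$

For a deterministic rule, $\kappa_1$ is the largest number of distinct training sets obtained by deleting one element from a common set $S$. The following lemma gives all our error guarantees.

**Lemma 1.** Let $\mathcal B$ be a fixed set of integer triples, and let $\tau=\max\{t\ge1:(t,A_t,V_t)\in\mathcal B\}$. Under Assumption 1, for every rule, learner and $j\in[m]$,

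$$
\mathbb E\left[\binom{V_\tau}{j}\Big/\binom{A_\tau+j}{j}\right]\le\rho^j\kappa_j(Q).
$$

*Proof.* Let $P(D)$ be the probability that the decoy set is $D$. The expectation equals

$$
\sum_{D,T}\ \sum_I P(D)\,Q(T\mid D)\binom{A_\tau+j}{j}^{-1},
$$

where $I$ ranges over the $j$-sets of true null targets in the first $\tau$ positions. Put $S=D\cup I$. Assumption 1 gives $P(D)\le\rho^jP(S)$.

Group the terms by $(S,T)$. Within a group the ordering is fixed, because it depends only on $T$. Let $A'_t$ and $V'_t$ be the counts in this ordering when $S$ is regarded as the decoy set. For any term of the group and any $t\ge\tau$, we have $A_t=A'_t-j$ and $V_t=V'_t+j$. Hence

$$
\tau=\max\{t:(t,A'_t-j,V'_t+j)\in\mathcal B\},
$$

which is the same for all terms of the group.

Every $I$ in the group is therefore a subset of the same $A'_\tau=A_\tau+j$ elements, so the group has at most $\binom{A_\tau+j}{j}$ terms. Its total is at most $\rho^jP(S)\max_IQ(T\mid S\setminus I)$. Summing over $T$ and then $S$ proves the claim. ∎

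**Theorem 1.** Under Assumption 1, every splitting rule satisfies $\Lambda_s(Q)=(1-s)\,\kappa_1(Q)$.

The proofs of the theorems are in Appendix B. As a check, independent coins give a set $S$ of size $d+1$ the sum

$$
\sum_{t=0}^d\binom{d+1}{t}s^t(1-s)^{d-t}=\frac{1-s^{d+1}}{1-s}.
$$

Their inflation is thus $1-s^m$, which recovers RESET's guarantee.

### 3.3 A bounded seed inflates the worst-case FDR

A lower bound must exclude rules that train on nothing. We require the advertised training fraction only approximately, and only for most decoy sets of one size.

**Definition 1.** Let $d_m\to\infty$ and $m-d_m\to\infty$. Rules $Q_m$ on $[m]$ are *$s$-balanced along $(d_m)$* if $|T|/d_m\to s$ in probability when $D$ is a uniformly random $d_m$-subset of $[m]$.

If all hypotheses are null and $c_i=c_0$, then $D$ is uniform given its size. Any rules for which $|T|/|D|\to s$ in probability under this global null are therefore $s$-balanced along some sequence with $d_m/m\to1-c_0$.

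**Theorem 2.** Fix $s\in(0,1)$ and $K\ge1$, and put $M=\lceil K/(1-s)\rceil+1$. Let $Q_m$ be rules with $K$ seeds that are $s$-balanced along $(d_m)$.

(a) For all sufficiently large $m$,

$$
\Lambda_s(Q_m)\ \ge\ \frac{(1-s)M}{K}\ \ge\ 1+\frac{1-s}{K}.
$$

(b) Fix also $\alpha,c_0\in(0,1)$ such that $\mu/\alpha$ is an integer, and suppose that $d_m/m\to1-c_0$. For all sufficiently large $m$, some configuration and learner have

$$
\mathrm{FDR}\ \ge\ \alpha\left(1+\frac{1-s}{K}\right)(1-c_0)^M.
$$

Part (b) allows the rule to be tailored to $\alpha$ and $c_0$. For $K=1$ and $s=1/2$, its bound exceeds $\alpha$ whenever $c_0\le1/8$. At $c_0=1/21$ and $\alpha=1\%$, it exceeds $1.29\%$.

The idea of the proof is easiest to see for $K=1$. The complements of the sets $\sigma(S-i)$ cover $S$, and each occupies about a fraction $1-s$ of it. If there were only $1/(1-s)$ of them, they would be nearly disjoint. Distinct training sets of neighbouring decoy sets would then be negatively correlated. However, the sets $C+a$, for a fixed $C$, form a large family of mutual neighbours, and a large family cannot have substantially negative correlations throughout. The proof weights these two constraints so that nothing is lost.

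### 3.4 The flag split attains the bound

Let $q$ be a prime power, let $\ell\ge1$, and fix an invertible $m\times m$ matrix $G$ over $\mathbb F_q$. The learner may know $G$. Let $F_t$ be the null space of the first $m-t$ rows of $G$. These spaces form a flag

$$
\{0\}=F_0\subset F_1\subset\dots\subset F_m=\mathbb F_q^m.
$$

Let $X_D$ be the space of vectors that vanish outside $D$. As $t$ increases, $\dim(X_D\cap F_t)$ rises from $0$ to $|D|$ in steps of at most one. If $|D|\ge\ell$, there is therefore a unique $\ell$-dimensional space of the form $X_D\cap F_t$. We denote it by $U_\ell(D)$.

The *flag split* chooses a uniformly random one-dimensional subspace of $U_\ell(D)$ and takes $T$ to be its support (Algorithm A1). It has $K=(q^\ell-1)/(q-1)$ seeds. The *lazy flag split* takes the support of a uniformly random vector of $U_\ell(D)$, possibly zero. Both return $T=\emptyset$ if $|D|<\ell$.

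For $q=2$ and $\ell=1$, the flag split is deterministic. It imposes the parity checks of $G$ in turn until one nonzero vector supported in $D$ survives, and trains on the support of that vector. Whichever element is deleted from $S$, the survivor is one of the three nonzero vectors of $U_2(S)$. This accounts for the factor $3/2$.

**Theorem 3.** Let $s=1-1/q$ and $K=(q^\ell-1)/(q-1)$. Under Assumption 1, the following hold for every $m$.

(a) For every invertible $G$, the flag split has inflation at most $1+(1-s)/K$.

(b) For every invertible $G$, the lazy flag split has inflation at most $1$.

(c) If $G$ is uniformly random and $|D|\ge\ell$, the flag split of $D$ has the law of RESET's split conditioned on $T\ne\emptyset$. Moreover, for any $\eta\in(0,1)$, all but a fraction $\eta$ of the invertible matrices satisfy

$$
\mathbb P\left(\big||T|/d-s\big|>d^{-1/4}\right)\le\frac8\eta\,e^{-\sqrt d}\qquad\text{for all }\ell\le d\le m,
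$$

where $T$ is the flag split of a uniformly random $d$-set.

By (c), suitable fixed matrices give $s$-balanced rules. Parts (a) and (c) thus show that **the bound $1+(1-s)/K$ in Theorem 2 is attained** for these $s$ and $K$. A poor choice of $G$ can spoil the balance, but not the error guarantee.

The lazy split has $q^\ell$ seeds. It returns the empty set with probability $q^{-\ell}$ and otherwise behaves like the flag split. For suitable matrices, it is therefore balanced if $\ell\le d_m$ tends to infinity, however slowly. Hence, for $s=1-1/q$, balance and RESET's exact FDR guarantee are incompatible with a bounded number of seeds, but compatible with an arbitrarily slowly growing number.

The inflation of the flag split is confined to short discovery lists. This follows from a simultaneous bound of the kind studied by Katsevich and Ramdas (2020).

**Theorem 4.** Let $s=1-1/q$, and fix $j\in[m]$ and $\gamma\in(0,1)$ in advance. Under Assumption 1, for either flag split, every invertible $G$ and every learner, with probability at least $1-\gamma$,

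$$
V_t\ \le\ j-1+(2/\gamma)^{1/j}\mu\,(A_t+j)\qquad\text{for all }t. \tag{2}
$$

Cutting the list at the last $t$ for which the right side of (2) is at most $\alpha R_t$ therefore controls the FDX at level $\alpha$ with confidence $1-\gamma$.

If the original cutoff (1) reports $R\ge1$ discoveries, then (2) gives

$$
\mathrm{FDP}\le(2/\gamma)^{1/j}\left\{\alpha+\frac{(j-1)(1+\mu)}{R}\right\}.
$$

This is close to $\alpha$ when $j$ is large and $R$ is much larger still.

## 4 Two further limits at the default split

### 4.1 Seeding a generic generator with the data

Better imitation of independent coins does not produce a safer deterministic rule. We model an ideal generator, keyed by the data and a seed, as a table. Each entry $\sigma(D,\omega)$ is drawn independently and uniformly from the subsets of $D$, and the table is then fixed. The case $K=1$ models a seed computed from the input.

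**Proposition 1.** Let $s=1/2$ and $K\le2^{m/8}$, and fix $\alpha,c_0\in(0,1)$. With probability at least $1-2^{-m/4}$ over the table, some configuration and learner have

$$
\mathrm{FDR}\ge\mathbb P\{\mathrm{Binomial}(\lfloor m/6\rfloor,c_0)\ge\mu/\alpha\}.
$$

The right side tends to one as $m\to\infty$.

This failure includes $c_0=1/2$. Changing one label redraws the entire split, so the training set can identify all the labels.

### 4.2 Keeping the nominal level

One could instead keep RESET's cutoff and nominal level, and train on fewer decoys. At $s=1/2$, a deterministic rule must then give up almost all of them.

**Proposition 2.** Let $Q$ be deterministic with $\Lambda_{1/2}(Q)\le1$. For $1\le d\le m$ and a uniformly random $d$-set $D$,

$$
\mathbb E|T|\le1+\frac{d}{\sqrt{m-d+1}}.
$$

When half the hypotheses are decoys, such a rule trains on only $O(\sqrt m)$ of them on average.

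## 5 Discussion

RESET's FDR guarantee needs randomness, but very little of it. At the default training fraction, twenty random bits give the exact guarantee for every $m$, at the price of a $2^{-20}$ chance of an empty training set. With no random bits, the best worst-case bound for a balanced rule is $3\alpha/2$.

Our lower bounds use learners designed for the splitting rule. They limit guarantees that cover every learner, and do not show that RESET Ensemble fails on real data when its seed is fixed. They also concern the cutoff (1) and its rescalings. Theorem 4 shows that a larger offset allows a multiplier close to the original one.

We have not determined the optimal inflation at a fixed $c_0$. In particular, at $c_0=1/2$ the upper bound $3\alpha/2$ holds, but Theorem 2 does not rule out a balanced deterministic rule with $\mathrm{FDR}\le\alpha$. We also leave open the exact optimum for pairs $(s,K)$ outside Theorem 3.

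## A Algorithms

**Algorithm A1: the flag split**

*Input:* the decoy set $D$, the matrix $G$, the dimension $\ell$ and a seed $\omega\in[K]$.

*Output:* a training set $T\subseteq D$.

1. If $|D|<\ell$, return $\emptyset$.
2. Restrict $G$ to the columns in $D$. Read its rows from the top until the rows read have rank $|D|-\ell$.
3. Compute the reduced echelon basis of their null space, which is $U_\ell(D)$.
4. Take the $\omega$th vector of $\mathbb F_q^\ell$ whose first nonzero entry is $1$, in lexicographic order. Return the support of the corresponding combination of basis vectors.

Gaussian elimination carries this out in $O(m|D|^2)$ field operations.

## B Proofs

### B.1 Proof of Theorem 1

The cutoff (1) has the form required by Lemma 1, and it gives $\mathrm{FDP}\le(\alpha/\mu)V_\tau/(A_\tau+1)$. Taking $j=1$ yields

$$
\mathrm{FDR}\le\frac{\alpha\rho}{\mu}\,\kappa_1(Q)=\alpha(1-s)\kappa_1(Q).
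$$

For the converse, write $g_S(T)=\max_{i\in S}Q(T\mid S-i)$.

**Lemma B1.** Let $|S|=d+1$, and let $\mathcal T$ be a nonempty family of sets with $g_S(T)>0$. Suppose that $r=\mu/\alpha$ is an integer and that

$$
r\le m-d\le r\max(1,d-|T|)\qquad\text{for all }T\in\mathcal T. \tag{3}
$$

Then some configuration and learner have

$$
\mathrm{FDR}\ge\alpha(1-s)(1-c_0)^{|\mathcal T|}\sum_{T\in\mathcal T}g_S(T).
$$

*Proof.* For each $T\in\mathcal T$, choose $i_T$ attaining the maximum in $g_S(T)$. Then $i_T\in S\setminus T$. Let $N=\{i_T:T\in\mathcal T\}$, with all $c_i=c_0$. Give the false nulls in $S$ the label $-1$, and those outside $S$ the label $+1$.

On seeing $T\in\mathcal T$, the learner lists four blocks:

1. the hypothesis $i_T$;
2. any $r-1$ hypotheses outside $S$;
3. the $d-|T|$ elements of $(S-i_T)\setminus T$;
4. the remaining $m-d-r$ hypotheses outside $S$.

On other training sets it uses any ordering.

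Consider the event that $D=S-i_T$ and the training set is $T$. The first $r$ positions hold targets, so $t=r$ satisfies the inequality in (1). The third block contains only decoys. If the fourth block is nonempty, then $m-d>r$, and (3) gives $R_t\le m-d\le r(d-|T|)<r(A_t+1)$ throughout that block. Exactly $r$ hypotheses are therefore reported, one of which is null.

These events are disjoint for different $T$. The event for $T$ has probability

$$
c_0(1-c_0)^{|N|-1}g_S(T)\ge\rho(1-c_0)^{|\mathcal T|}g_S(T).
$$

The FDP is $1/r$ on each of them, and $\rho/r=\alpha(1-s)$. ∎

To finish the proof of Theorem 1, choose $S$ attaining $\kappa_1(Q)$, and let $\mathcal T$ contain all sets with $g_S(T)>0$. Take $\alpha=\mu/(m-d)$, which is less than one for small $c_0$. Then $r=m-d$ satisfies (3). Letting $c_0\to0$ in Lemma B1 gives $\Lambda_s(Q)\ge(1-s)\kappa_1(Q)$. ∎

### B.2 Proof of Theorem 2

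We first record an elementary inequality.

**Lemma B2.** If $v>0$ and $0\le y,y'\le u\le2v$, then

$$
yy'(v-u)\le v^2\left(v-\frac{y+y'}2\right).
$$

*Proof.* By scaling and symmetry, assume $v=1$ and $y'\le y$. Since $u\ge y$, it suffices to show that $1-(y+y')/2-yy'(1-y)\ge0$. This expression is affine in $y'\in[0,y]$. It equals $1-y/2\ge0$ at $y'=0$, and $(1-y)^2(1+y)\ge0$ at $y'=y$. ∎

Write $Q=Q_m$, $d=d_m$ and $n=d+1$. By balance, there are numbers $\varepsilon=\varepsilon_m\to0$, with $\varepsilon\ge1/n$, such that

$$
\mathbb P\left(\big||T|/n-s\big|>\varepsilon\right)\le\varepsilon
$$

when $D$ is a uniform $d$-set. Call $T$ *regular* if $\big||T|/n-s\big|\le\varepsilon$.

**Lemma B3.** For all sufficiently large $m$, some $n$-set $S$ satisfies

$$
k(S):=\sum_{T\text{ regular}}g_S(T)\ge M/K.
$$

*Proof.* Every $g_S(T)$ is a multiple of $1/K$. If the claim fails, then for infinitely many $m$ we have $k(S)\le(M-1)/K$ for all $n$-sets $S$. Restrict to these $m$. Since $M-2<K/(1-s)$, there is a constant $\theta>0$ such that

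$$
(1-s)\left(k(S)-\frac1K\right)\le1-\theta\qquad\text{for all }S. \tag{4}
$$

All implied constants below depend only on $s$ and $K$. Put $v=s(1-s)$. Let $Q'(T\mid D)$ equal $Q(T\mid D)$ for regular $T$, and zero otherwise. Define

$$
\beta(S)=\frac1n\sum_{b\in S}\Big(1-\sum_TQ'(T\mid S-b)\Big).
$$

The average of $\beta(S)$ over all $n$-sets is at most $\varepsilon$. Also $k(S)\ge1-\beta(S)$, because a maximum is at least an average.

*Step 1: a quantity whose average is almost nonnegative.* For a $(d-1)$-set $C$ and $a\notin C$, define $\phi_{C,a}\in\mathbb R^C$ by

$$
\phi_{C,a}(i)=\sum_{T\ni a}Q'(T\mid C+a)\,(\mathbf 1_T(i)-s).
$$

Use the inner product $\langle\phi,\psi\rangle=n^{-1}\sum_{i\in C}\phi(i)\psi(i)$, for which $\|\phi_{C,a}\|\le1$. There are $m-d+1$ choices of $a$. Expanding $\|\sum_a\phi_{C,a}\|^2\ge0$ shows that the average of $\langle\phi_{C,a},\phi_{C,b}\rangle$ over $a\ne b$ is at least $-1/(m-d)$.

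For an $n$-set $S$, put

$$
\Psi(S)=\frac1{n^2}\sum_{a,b\in S,\ a\ne b}\langle\phi_{S-a-b,\,a},\ \phi_{S-a-b,\,b}\rangle.
$$

The triples $(C,a,b)$ and $(S,a,b)$ correspond bijectively through $S=C+a+b$. Therefore

$$
\operatorname{avg}_S\Psi(S)\ge-\frac1{m-d}. \tag{5}
$$

*Step 2: rewriting $\Psi(S)$.* Fix $S$, and write $g=g_S$, $k=k(S)$ and $\beta=\beta(S)$. From now on $T$ and $T'$ range over the regular sets with $g>0$. Define

$$
u_{TT'}=\frac{\max(|T\setminus T'|,|T'\setminus T|)}{n},\qquad
y_{TT'}=\frac1{n\,g(T)}\sum_{b\in T'}Q'(T\mid S-b).
$$

The summand $Q'(T\mid S-b)$ is at most $g(T)$ and vanishes for $b\in T$. Hence $y_{TT}=0$ and $y_{TT'}\le|T'\setminus T|/n$. Regularity then gives

$$
0\le y_{TT'},\,y_{T'T}\le u_{TT'}\le\min(s,1-s)+\varepsilon\le2v+\varepsilon. \tag{6}
$$

For any distinct $a,b\in S$, regularity also gives

$$
\frac1n\sum_{i\in S-a-b}(\mathbf 1_T(i)-s)(\mathbf 1_{T'}(i)-s)
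=\frac{|T\cap T'|}{n}-s^2+O(\varepsilon)=v-u_{TT'}+O(\varepsilon).
$$

In the expansion of $\Psi(S)$, this expression has weight

$$
n^{-2}\,Q'(T\mid S-b)\,\mathbf 1_T(a)\,Q'(T'\mid S-a)\,\mathbf 1_{T'}(b).
$$

The weights vanish for $a=b$, and their total is at most one. Their sum over $a,b$ is $g(T)g(T')\,y_{TT'}y_{T'T}$. Thus

$$
\Psi(S)=\sum_{T\ne T'}g(T)g(T')\,y_{TT'}y_{T'T}\,(v-u_{TT'})+O(\varepsilon).
$$

*Step 3: an upper bound.* By (6), truncating $y_{TT'}$, $y_{T'T}$ and $u_{TT'}$ at $2v$ changes each by at most $\varepsilon$. Lemma B2 therefore applies with an error $O(\varepsilon)$. Since $k$ is bounded and $y_{TT}=0$,

$$
\Psi(S)\le v^2\left[v\Big(k^2-\sum_Tg(T)^2\Big)-\sum_{T,T'}g(T)g(T')\,y_{TT'}\right]+O(\varepsilon). \tag{7}
$$

Every positive $g(T)$ is at least $1/K$, so $\sum_Tg(T)^2\ge k/K$. For each $T'$,

$$
\sum_Tg(T)\,y_{TT'}=\frac1n\sum_{b\in T'}\sum_TQ'(T\mid S-b)\ge\frac{|T'|}{n}-\beta\ge s-\varepsilon-\beta.
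$$

Substitute these two bounds in (7), and then use (4) and $k\ge1-\beta$. This gives

$$
\Psi(S)\le v^2sk\left[(1-s)\Big(k-\frac1K\Big)-1\right]+O(\varepsilon+\beta)\le-v^2s\theta+O(\varepsilon+\beta).
$$

The average of $\Psi(S)$ is consequently at most $-v^2s\theta+O(\varepsilon)$. This contradicts (5), because $\varepsilon\to0$ and $m-d\to\infty$. ∎

Part (a) of Theorem 2 follows from Lemma B3 and Theorem 1.

For (b), take the set $S$ from Lemma B3. Each positive $g_S(T)$ is at least $1/K$, so there is a family $\mathcal T$ of at most $M$ regular sets with $\sum_{T\in\mathcal T}g_S(T)\ge M/K$. The integer $r=\mu/\alpha$ is fixed, and uniformly over $T\in\mathcal T$,

$$
\frac{r(d-|T|)}{m}\longrightarrow r(1-s)(1-c_0)=\frac{c_0}{\alpha},
\qquad\text{whereas}\qquad\frac{m-d}{m}\longrightarrow c_0.
$$

Since $\alpha<1$, condition (3) holds for all large $m$. Lemma B1 now gives the result. ∎

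### B.3 Proof of Theorem 3

Fix $S$ and $j\le|S|$. If $|S|<\ell+j$, every deletion of $j$ elements gives $T=\emptyset$, so the sum defining $\kappa_j$ equals one.

Otherwise write $U_{\ell+j}(S)=X_S\cap F_t$. Let $D=S\setminus I$ with $I\subseteq S$ and $|I|=j$. The space $X_D\cap F_t$ is cut out of $U_{\ell+j}(S)$ by $j$ linear equations, so its dimension is at least $\ell$. Because the flag is nested,

$$
U_\ell(D)\subseteq X_D\cap F_t\subseteq U_{\ell+j}(S).
$$

For the flag split, $K\,Q(T\mid D)$ is therefore at most the number of one-dimensional subspaces of $U_{\ell+j}(S)$ with support $T$. This number does not depend on $I$. Summing over $T$, and counting vectors instead for the lazy split, gives

$$
\kappa_j\le\frac{q^{\ell+j}-1}{q^\ell-1}\le2q^j\quad\text{(flag split)},\qquad
\kappa_j\le q^j\quad\text{(lazy flag split)}. \tag{8}
$$

For $j=1$, these bounds give $\kappa_1\le q+1/K$ and $\kappa_1\le q$, respectively. Parts (a) and (b) follow from Theorem 1.

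For (c), fix $D$ with $|D|=d\ge\ell$. Any invertible linear map of $X_D$ extends to an invertible map $B$ of $\mathbb F_q^m$. Replacing $G$ by $GB^{-1}$ preserves its uniform law and replaces $U_\ell(D)$ by $BU_\ell(D)$. The selected subspace is therefore uniform among the one-dimensional subspaces of $X_D$.

It follows that $T$ is distributed as the support of a uniform nonzero vector of $X_D$. The coordinates in $D$ of a uniform vector are independently nonzero with probability $1-1/q=s$. This proves the first assertion.

Let $\pi_d(G)$ be the probability displayed in (c). A uniform vector of $X_D$ is nonzero with probability at least $1/2$, so Hoeffding's inequality gives $\mathbb E\,\pi_d(G)\le4e^{-2\sqrt d}$. Hence

$$
\mathbb E\sum_{d=\ell}^m e^{\sqrt d}\,\pi_d(G)\le4\int_0^\infty e^{-\sqrt z}\,dz=8.
$$

Markov's inequality completes the proof. ∎

### B.4 Proof of Theorem 4

Apply Lemma 1 with $\tau$ equal to the last $t$ at which (2) fails, or zero if there is none. By (8), the expectation in that lemma is at most $2(q\rho)^j=2\mu^j$. On the event $\tau\ge1$,

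$$
\binom{V_\tau}{j}\Big/\binom{A_\tau+j}{j}\ge\left(\frac{V_\tau-j+1}{A_\tau+j}\right)^j>\frac{2\mu^j}{\gamma}.
$$

Markov's inequality gives $\mathbb P(\tau\ge1)\le\gamma$. Whenever (2) holds, the proposed cutoff has $\mathrm{FDP}\le\alpha$. ∎

### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $n=\lfloor m/6\rfloor$ true nulls with $c_i=c_0$, and let all other hypotheses be false nulls labelled $-1$. Only $K2^n$ entries of the table can be used. Two of them agree on the $m-n$ fixed decoys with probability $2^{-(m-n)}$. They are therefore all distinct, except with probability at most $K^22^{3n-m}\le2^{-m/4}$.

When they are distinct, $T$ determines $D$, so a learner can list all targets first. If there are at least $\mu/\alpha$ targets, the reported list is nonempty. Every target is a true null, so the FDP is then one. ∎

*Proof of Proposition 2.* Write $T=\sigma(D)$. Theorem 1 gives $\kappa_1\le2$. Fix a $(d-1)$-set $C$, and let $a,b\notin C$ be distinct, with $a\in\sigma(C+a)$ and $b\in\sigma(C+b)$.

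These two training sets differ, so they are the only values of $\sigma(S-i)$ for $S=C+a+b$. They must be disjoint, since a common element $i$ would belong to $\sigma(S-i)$. Consequently

$$
\sum_{a\notin C}\mathbf 1\{a\in\sigma(C+a)\}\,\big(|\sigma(C+a)|-1\big)\le d-1.
$$

Summing over $C$ and dividing by $\binom md$ gives

$$
\mathbb E\big[|T|(|T|-1)\big]\le\frac{d(d-1)}{m-d+1}.
$$

Jensen's inequality yields the claim. ∎

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics* 43.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Annals of Statistics* 48.

Broder, A. Z., Charikar, M., Frieze, A. M. and Mitzenmacher, M. (2000). Min-wise independent permutations. *Journal of Computer and System Sciences* 60.

Canonne, C. L., Su, F. E. and Vadhan, S. P. (2025). The randomness complexity of differential privacy. *Innovations in Theoretical Computer Science*.

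Chao, P. and Fithian, W. (2021). AdaPT-GMM: powerful and robust covariate-assisted multiple testing. arXiv preprint.

Cohen, E., Kaplan, H., Mansour, Y., Sapir, S., Stemmer, U. and Tsfadia, E. (2026). Is randomness necessary for adaptive data analysis? arXiv:2607.07085.

Emery, K., Hasam, S., Noble, W. S. and Keich, U. (2020). Multiple competition-based FDR control and its application to peptide detection. *RECOMB*. arXiv:1907.01458.

Esposito, A. R., Gastpar, M. and Issa, I. (2021). Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory* 67.

Freestone, J., Noble, W. S. and Keich, U. (2024). A semi-supervised framework for diverse multiple hypothesis testing scenarios. arXiv:2411.15771.

Ghentiyala, S. (2025). Efficient derandomization of differentially private counting queries. arXiv:2510.16959.

Gyárfás, A. and Sárközy, G. N. (2008). Size of monochromatic components in local edge colorings. *Discrete Mathematics* 308.

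Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory* 66.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics* 48.

Rajchert, A. and Keich, U. (2023). Controlling the false discovery rate via competition: is the +1 needed? *Statistics & Probability Letters* 197.

Ramdas, A. (2026). The stable false discovery rate. arXiv:2611.19585.

Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *Journal of the Royal Statistical Society, Series B* 86.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
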